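# The Smallest Rival Model in Lookahead-based Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that models its opponent by a finite automaton can guard against error by looking $d$ moves ahead and keeping a small automaton for each possible continuation. Its confidence then depends on the size of the smallest *rival*, a model that fits the whole history but mispredicts the opponent within the horizon. We ask how large $t$ moves can force this rival to be. For an agent with $k$ actions the answer is $\Theta(t^{1/k^{d-1}})$ against every regular opponent, with leading constant 1 against an opponent that always plays the same action.

The answer rests on an asymptotic formula that holds for every word. The smallest automaton that accepts a word of length $t$ and none of its proper prefixes has $(1+o(1))\beta+t^{o(1)}$ states, where $\beta$ is the length of the longest chain of suffixes in which each is a prefix of the next. To attain this bound we show how to count the repetitions of a long word with $1+o(1)$ states per repetition.

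**Key words:** Model-based learning, Lookahead, Finite automata, Periodic words

## 1. Introduction

Suppose that an agent meets the same opponent repeatedly and models it by a finite automaton. Many automata explain the history, and an action that is harmless according to one may be disastrous according to another.

Carmel and Markovitch (1999) address this with *lookahead-based exploration*. The agent extends the history by $d$ joint moves in all possible ways, learns a model from each extension, and gives more weight to the smaller models. They expect that, given a good sample, the wrong models will grow with the history, so that belief concentrates on the right one. Their examples show two extremes. After $t$ identical stages, the alternative found at depth 1 has $t+1$ states, while depth 3 produces the two-state strategy Grim.

In this work we ask how large the agent can make *all* of these alternatives by choosing its $t$ moves well. We have found no earlier treatment of this question. The answer is of order
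$$t^{1/k^{d-1}},$$
where $k$ is the number of the agent's actions. In the Iterated Prisoner's Dilemma, depths 1, 2 and 3 give $t$, $t^{1/2}$ and $t^{1/4}$.

A rival is essentially a *trigger*, an automaton that stays silent throughout a given word and fires at its end. The closest earlier construction is that of Robson (1989), which looks for a short pattern at one residue modulo a prime. For $d\ge2$ it yields rivals with $O(\sqrt{t\log t})$ states. We determine the size of the smallest trigger for every word, up to a factor $1+o(1)$ and an additive term $t^{o(1)}$.

Section 2 defines rivals and triggers. Section 3 builds small automata for words that do not end in a long repetition. Section 4 shows how to pay for the final repetitions at the optimal rate. Section 5 answers the question, and Section 6 discusses related work.

## 2. The Basic Framework

### 2.1. Rivals and triggers

The agent has $k\ge2$ actions and the opponent has at least two. The opponent is a Moore machine $M$ with $|M|$ states, and $M(x)$ is its action after the agent has played the word $x$. Having played $w$, the agent knows $M(x)$ for every proper prefix $x$ of $w$. An extension by $d$ joint moves assigns outputs to words $wv$ with $|v|<d$.

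**Definition 1.** A *$d$-rival* of $M$ at $w$ is a Moore machine that agrees with $M$ on all proper prefixes of $w$ and disagrees with it on some $wv$ with $|v|<d$. The *margin* $\mu_d(M,w)$ is the least number of states of a $d$-rival.

If the learner returns a smallest consistent machine, the margin is the size of the smallest rival in the agent's set of support. Indeed, a smallest rival is consistent with an extension that exhibits its disagreement, and the model learned from that extension is also a rival.

**Definition 2.** A *trigger* for a word $X$ is a deterministic finite automaton (DFA) that accepts $X$ and no proper prefix of $X$. Its least size is $\nu(X)$. We write $\beta(X)$ for the largest number of distinct suffixes of $X$, the empty one included, such that each is a prefix of the next.

Put $\nu_d(w)=\min_{|v|<d}\nu(wv)$.

**Lemma 1.** (a) $\nu(X)\ge\beta(X)$. (b) $\nu_d(w)/|M|\le\mu_d(M,w)\le|M|\,\nu_d(w)$.

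*Proof.* (a) Let $X=xy=x'y'$, with $y$ a proper prefix of $y'$. If $x$ and $x'$ led to the same state, the proper prefix $x'y$ would be accepted.

(b) The product of $M$ with a trigger for $wv$, with the output changed in the accepting states, is a rival. Conversely, take a rival and a shortest $v$ such that it disagrees with $M$ on $wv$. Their product, accepting where the outputs differ, is a trigger for $wv$. □

### 2.2. Periodic words

Fix an integer $J\ge7$, let $t$ be large, and put
$$K=\lceil t^{1/J}\rceil,\qquad E=K^2,\qquad L=\lceil\log_2t\rceil+1 .$$
Until Section 5, *bounded*, $O(\cdot)$ and $o(\cdot)$ depend on $J$ alone. A number is *small* if it is $L^{O(1)}$, and $\tilde O(x)$ means $x$ times a small number. The alphabet is arbitrary.

The positions of $X$ are $0,\dots,|X|$, and $X(a,b]$ is the factor between positions $a$ and $b$. A *run* is a maximal interval with least period $\pi$ and length at least $2\pi$. By the theorem of Fine and Wilf (1965), a word with periods $\pi,\pi'$ and length at least $\pi+\pi'$ has period $\gcd(\pi,\pi')$. Hence

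$$\text{distinct runs of periods }\pi,\pi'\text{ share fewer than }\pi+\pi'\text{ letters.}\tag{1}$$

**Definition 3.** A period $\pi$ is *active* at a position if the $E\pi$ letters before it lie in a run of period $\pi$. A position with no active period is *calm*, and a word is calm if its last position is. A primitive word $u$ is *anchored* if no period less than $|u|$ is active at the end of $\cdots uuu$.

Suffixes of calm words are calm. If $u$ is anchored, every suffix of $\cdots uuu$ shorter than $u^E$ is calm.

**Lemma 2.** (a) Every primitive word has an anchored rotation.

(b) Let $|X|\le t$, and suppose that no position in $(h,z]$ is calm. Let $\pi$ be the largest period active there, in a run $\rho$ that ends at $b$. Then $\rho$ contains $(h-(E-1)\pi,\,h+1]$, and every period active in $(b,z]$ is less than $\pi/K$. Consequently $(h,z]$ splits into at most $J$ intervals, each inside a run that has at least $E$ periods.

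*Proof.* (a) In the two-sided repetition of $u$, choose a position whose least active period $\pi$ is as large as possible. Suppose $\pi<|u|$. Its run is finite by (1). Move left by multiples of $\pi$ to a position between $2\pi$ and $3\pi$ letters into the run. There $\pi$ is not active. A smaller active period would, by (1), have its $E$ repetitions inside the run, so it would be active at the original position too. This contradicts the choice of that position.

In each run we fix an anchored rotation of its period, and call the boundaries between its copies *anchors*.

(b) Let $\rho$ begin at $a$, and take an anchor $y$ with $(E-1)\pi\le y-a<E\pi$. Then $y<z$, and by (1) no period up to $\pi$ is active at $y$. So $y\le h$, which proves the first claim. Apply that claim to $(b,z]$, with largest period $\pi'\le\pi$. Its run shares $(E-1)\pi'$ letters with $\rho$, so (1) gives $\pi'<\pi/(E-2)\le\pi/K$. Iterating gives the splitting. □

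### 2.3. Samples

**Lemma 3.** In a family of at most $t$ words of equal length, each word can be given a *rank* in $\{1,\dots,L\}$ and a *sample* of at most $L$ places, so that every other word that agrees with it on its sample has smaller rank.

*Proof.* In round $i$, give rank $i$ to every remaining word that is distinguished from all other remaining words by at most $L$ places, and remove these words.

We claim that if $x$ survives $i$ rounds and $|S|\le L-i$, then at least $2^i$ words of the family agree with $x$ on $S$. This is clear for $i=0$. For $i>0$, some $x'\ne x$ that survived $i-1$ rounds agrees with $x$ on $S$. Add to $S$ a place where they differ, and apply the claim to both. Since $2^L>t$, no word survives $L$ rounds. □

## 3. Programs with a Shared Counter

The automata of this section have many components. They stay small because all components use one counter.

### 3.1. Routes, probes and beacons

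Given a prime $p$, a *program* is a deterministic automaton that may also consult its *residue*, the current position modulo $p$. It may halt after reading a letter. Its number of states is its *width*, and a DFA implements it with $p$ times as many states. Widths add when programs are run in sequence and multiply when they are run side by side. A program can be shifted to start at any prescribed residue. It can also be started *midway* through a word, in the state it would have reached there.

We say that a program *exists* if there is one of small width for all but $\tilde O(K^5)$ primes $p\le K^6$. Thus we may combine a small number of programs, assume $p>LK$, and require that $p$ divide none of $\tilde O(K^5)$ given nonzero integers of absolute value at most $t$. Words and positions below do not depend on $p$ unless $p$ appears in their definition.

A *random prime* is uniform among the first $L^2$ primes. It is small, and it divides a given nonzero integer of absolute value at most $t^4$ with probability $o(1)$. We write w.h.p. for probability $1-o(1)$.

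**Definition 4.** A *route* for $X$ is a program that, on $X$, halts exactly at the end. The empty word has the empty route.

A *probe* for a nonempty $X$ is a random program with the following property. Let $Y,Y'$ have length at most $t^3$. If $Y$ begins with $X$, and $Y'$ does not have the last letter of $X$ in place $|X|$, then w.h.p. the states after $Y$ and $Y'$ differ.

A *cascade* consists of a residue and boundedly many programs $A_1,\dots,A_r$. Level 0 *ticks* at every position with that residue. Each tick of level $i-1$ restarts $A_i$. Level $i$ ticks when $A_i$ halts, even if it is restarted at the same moment. A program that has halted or given up is idle until restarted. The ticks of the cascade are those of level $r$.

We use the small numbers
$$s=(J+1)(L+1),\qquad G=6sL,\qquad Q=2(L+1)^{J+1},\qquad T=(Q+2)G .$$

**Definition 5.** A *course* is a word $V$ with calm positions $a_0<\dots<a_T=|V|$. Its *stage* $i$ is $(a_i,a_{i+1}]$. A *beacon* for it is a cascade, with an index $m$ and a position $z\le a_{m-G}$ independent of $p$, such that on $V$, from any initial states, the last tick up to $a_m$ is at $z$.

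**Lemma 4.** Consider a prefix-free set of boundedly many words of length at most $t^3$, all with routes. Suppose that in each pair, one word has a probe for its prefix that ends with their first difference. Then there exists a *switch*, a program that halts at the end of each of these words and reports which one it read.

*Proof.* Run all routes and probes side by side. When the route of $Y$ halts, report $Y$ if all probes are in the states they have after $Y$. On another word of the set, this route can halt only on a prefix that includes the first difference with $Y$. W.h.p. a probe tells that prefix from $Y$. There are boundedly many pairs, so some choice of probes works. □

Let $\mathcal P(D)$ be the statement that, up to length $D$, all calm words have routes, all nonempty words have probes, and all courses have beacons. $\mathcal P(K)$ holds, since every position then has its own residue. In the next three subsections we assume $\mathcal P(D)$, with $D\le t$, and put $D'=\min(t,D\sqrt K)$. Any length $\tilde O(D'/K)$ is at most $D$.

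### 3.2. Detectors

**Lemma 5.** Let a course $V$ of length at most $D$ occur at a given place in a word $Z$ of length at most $t^3$, and use the positions of $Z$. Mark at most $s$ letters in each stage. There exists a cascade, the *detector*, with an index $m$ independent of $p$, such that:

(a) Whenever it reads a copy of $V$ starting at the residue of the given copy, it ticks at the place corresponding to $a_m$, whatever its earlier state.

(b) Every execution of its top program that starts in $Z$ and ends in a tick has an *exact stage*. That is, for some $i<m$ and some $\delta$ divisible by $p$, it reads $Z(a_i+\delta,a_{i+1}+\delta]$, this word agrees with stage $i$ on the marked letters, and the execution then follows the routes of stages $i+1,\dots,m-1$.

*Proof.* On top of a beacon for $V$, add the following program. It follows the route of $V$ up to $a_{m-G}$, started midway at $z$, and then the routes of the next $G$ stages. It gives up if its residue is wrong at the start or at the end of any route.

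During each of these stages it also counts letters modulo a random prime. It runs as well a probe for the prefix of the stage that ends with a uniformly chosen mark, if there is a mark. It gives up unless both finish in the states they have on the true stage. All choices are independent. This gives (a).

For a fixed starting position in $Z$, the words read by the routes do not depend on these choices. A word with a wrong length or a wrong marked letter passes with probability at most $1-1/(2s)$. Since $(t^3+1)(1-1/(2s))^G<1$, some choice satisfies (b). □

**Lemma 6.** Let $u$ be anchored, with $|u|\le D'/E$. There exists a cascade that, started idle on $uuu\cdots$, ticks exactly once every $p$ copies of $u$, each time at the end of a copy. In particular, $u^p$ has a route.

*Proof.* Take the course $V=u^{2T}$ with stages $u^2$, and let $Z$ be the first $t^3$ letters of $uuu\cdots$. By Lemma 3, some rotation of $u$ is determined among all rotations by at most $L$ letters. Mark these in each stage, and require $p\nmid|u|$.

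An exact stage then has $p|u|$ dividing $\delta$, so its tick is at $a_m+\delta$. Conversely, (a) gives all these ticks from $a_m$ on. An execution that halts does so within $\tilde O(p|u|)$ letters, since it cannot repeat both its state and its position modulo $p|u|$. So every such execution on the infinite word has a translate inside $Z$. For the route, start the cascade midway at a tick. □

### 3.3. Crossing runs

**Lemma 7.** Let $n=|X|\le D'$, and let $h$ be the last calm position before $n$. If $X(0,h]$ has a route, then $X$ has a probe, and also a route if $X$ is calm.

*Proof.* Both programs first follow the route to $h$. The probe stores the halting time modulo a random prime, so it remains to consider inputs on which this time is $h$. If $h=n-1$, we read and store one more letter.

Otherwise apply Lemma 2(b) to $(h,n-1]$, obtaining $\rho$, $\pi$ and $b$. We use induction on $\pi$, which will drop by a factor $K$, so the depth is bounded. Choose an anchor $\alpha$ with $2\pi\le b-\alpha<3\pi$, and put $u=X(\alpha,\alpha+\pi]$ and $X'=X(\alpha,n]$.

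By (1), the runs active in $(b,n-1]$ begin after $\alpha$. So the last calm position of $X'$ before its end is less than $3\pi\le D$, and the periods active before its end are at most $\pi/K$. The lemma therefore applies to $X'$.

For the least suitable $c\ge0$, the word $X(h,n]$ is a suffix of $u^{pc}X'$. It suffices to treat this word and start midway.

*The route.* If $X$ is calm, then $b<n$, and $X'$ differs from $u^p$ within $3\pi$ letters. Repeat the switch for $\{u^p,X'\}$ until it reports $X'$. Every repetition starts at the same residue.

*The probe.* Let $X''=X(\alpha,\min(b+1,n)]$. The program works in rounds. Each round starts afresh the route for $u^p$, a letter counter modulo a random prime, and probes for $X''$ and $X'$. The random choices are the same in all rounds. The round is *completed* if the route halts with the letter counter and the probe for $X''$ in the states they have after $u^p$. Otherwise it lasts forever. Completed rounds are counted modulo an independent random prime.

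Let $Y,Y'$ be as in Definition 4, for the word $u^{pc}X'$. On $Y$, at least $c$ rounds are completed. On $Y'$, w.h.p. all completed rounds have length $p\pi$, because the first round of another length is determined by the route alone.

W.h.p. one of the two words does not complete round $c+1$. If $b<n$, this is $Y$, whose round begins with $X''$ while $u^p$ lacks the last letter of $X''$. If $b=n$, it is $Y'$, whose round lacks that letter while $u^p$ begins with $X''$.

So either the numbers of completed rounds differ, or both equal $c$. W.h.p. the round counter detects the first case and the probe for $X'$ detects the second. □

### 3.4. Singling out a position

Let $X$ be calm, with $|X|\le D'$. We look for a short course whose marked letters seldom match elsewhere.

For $0\le j\le J$ put $\ell_j=K^j$. The *$j$-context* of a position $x\ge1$ consists of the $\ell_j$ letters before it, with $X$ padded on the left by blanks. The $(-1)$-context is empty. A $j$-context with $j\ge1$ is *periodic* if it has a period at most $\ell_{j-1}/2$. It then lies in a run of $X$ and, by Fine and Wilf, has the same least period as the $(j-1)$-context it extends.

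So each context has at most one periodic extension. Give that extension rank $\infty$. Rank the other extensions that occur in $X$ by Lemma 3, and add to each sample a place that distinguishes it from the periodic extension, if there is one.

The *$j$-label* of $x$ is the sequence of ranks of its contexts $0,\dots,j$. If this label is finite, the *sample* of $x$ is the union of the corresponding samples, and has at most $s$ places. A position $x'$ *matches* $x$ if their $j$-contexts agree on this sample. Considering the first level at which the contexts differ, we get:

$$\begin{gathered}\text{a match has the same }j\text{-context as }x,\text{ or, for some }i\le j,\\ \text{the same }(i-1)\text{-context and a smaller rank at level }i.\end{gathered}\tag{2}$$

A *window* is a nonempty interval of positions in $[1,|X|]$. A finite $j$-label $\tau$ is:

- *frequent* in a window that contains $K$ positions with label $\tau$, pairwise at least $\ell_j$ apart;
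- *deep* in a window that contains $E$ positions with label $(\tau,\infty)$ whose $(j+1)$-contexts are equal and lie in one run.

The *type* of a window lists its frequent labels and its deep labels. It has at most $Q$ entries and can only grow with the window.

**Lemma 8.** Let $I\subseteq W$ be windows of the same type, with $W$ ending at a calm position. There exist a cascade and a position $z\ge\min I$, not later than the first calm position $\ge\max I$, with the following property. On $X$, from any initial states, the cascade ticks at most three times in $W$, and the last of these ticks is at $z$.

*Proof.* Start with the empty label, and repeatedly append the smallest rank that makes it frequent in $W$. If no step is possible, then $|W|<LK<p$, and the residue of $z=\min I$ is itself the cascade. Otherwise we stop at a $j$-label $\tau$ with $j<J$. Put $\ell=\ell_j$.

*Counting matches.* Let $x$ have label $\tau$ and $j$-context $C$. Call a match *periodic* if its $j$-context is $C$ and its next rank is $\infty$. By (2) and the choice of $\tau$, every other match in $W$ shares the $(i-1)$-context of $x$, for some $i\le j+1$, and has a finite $i$-label that is not frequent.

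The positions of $W$ with such a label lie in fewer than $K$ intervals of length $\ell_i$. For $i\ge2$, occurrences of a non-periodic $(i-1)$-context are more than $\ell_{i-2}/2$ apart. So, for every $i$, each interval holds at most $3K^2$ of these matches. Thus $W$ contains $\tilde O(K^3)$ non-periodic matches.

Periodic matches lie in runs whose period $\pi$ is the least period of $C$, where $\ell/(2K)<\pi\le\ell/2$. The first occurrence of $C$ in such a run is a non-periodic match. By (1), it precedes $W$ for at most one run with a periodic match in $W$. So only $\tilde O(K^3)$ runs have periodic matches in $W$.

*Case 1: $\tau$ is not deep.* Every position with label $\tau$ then has $\tilde O(K^5)$ matches in $W$.

Select positions of $I$ with label $\tau$ greedily from the left, each at least $\ell$ after the previous one. There are at least $K$ of them. Put $H=(T+1)(J+1)$. Some $H+1$ consecutive ones, $x_0,\dots,x_H$, span at most $2HD'/K\le D$ letters.

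We claim that each $(x_i,x_{i+J}]$ contains a position that is calm in $X(x_0,x_H]$. Otherwise Lemma 2(b) puts one of its $J$ selected contexts inside a run of $X(x_0,x_H]$ with at least $E$ periods. The period $\pi'$ of this run exceeds $\ell/(2K)$, since the context is not periodic. The label $\tau$ recurs every $\pi'$ letters along the run, so every $\ell+\pi'$ consecutive letters of the run contain a selected position. This gives at least $\lfloor E/(2K+1)\rfloor>H$ selected positions in $(x_0,x_H]$, a contradiction.

Choose such calm positions $a_i\in(x_{i(J+1)},x_{i(J+1)+J}]$ for $0\le i\le T$. Then $X(x_0,a_T]$ is a course, and stage $i$ contains the context of $x_{(i+1)(J+1)}$. Mark its sample, and take the detector with $Z=X$. Require that $p$ divide no nonzero difference between one of these $T$ positions and a match of it in $W$.

Every tick in $W$ but the first ends an execution that started in $W$. Its exact stage has $\delta=0$, so the tick is at $a_m$. There is a tick at $a_m\in I$, and we take $z=a_m$.

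*Case 2: $\tau$ is deep.* Let $\rho$ be a run that witnesses this in $I$, with $j$-context $C$, anchored period $u$, $\pi=|u|$, and end $b$. The period $\pi$ is active from the last witness up to $b$. Hence $W$ contains the last $E-1$ periods of $\rho$, and every calm position $\ge\max I$ is beyond $b$.

Put $\lambda=(\lceil\ell/\pi\rceil+1)\pi$, so that $\lambda\le2\ell<4K\pi$. Form a course of $T$ stages of length $\lambda$ that ends at the last anchor of $\rho$. It lies in $W$, has fewer than $E$ periods, and has length at most $D$ because $K\ell\le D'$. In each stage mark the sample of one occurrence of $C$. Let $\Delta$ be the detector with $Z=X$, and put $\alpha=a_m$.

Let $U$ be the power of $u$ of length $(T+1)\lambda$. It is calm and has length at most $D$. Let $z$ be the first position after $b$ that is calm in the suffix of $X$ starting at $\alpha$. This $z$ lies in the required range, and $X(\alpha,z]$ has a route by Lemma 7. Add the switch for $\{U,X(\alpha,z]\}$ on top of $\Delta$. It ticks on the second word and gives up on the first.

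Require that $p$ divide no nonzero difference between a marked occurrence of $C$ and a match in $W$ that is non-periodic or within $(2T+1)\lambda$ of the end of its run. There are $\tilde O(K^4)$ such differences.

Consider a tick of $\Delta$ in $W$ that is neither the first one nor at $\alpha$. Its exact stage contains a periodic match $x'$ whose run $\rho'$ continues for more than $(2T+1)\lambda$ letters. The remaining routes therefore behave as on the course, and the tick is followed by $U$. The switch started there does not tick.

No such tick of $\Delta$ lies in $(\alpha,z)$. If one did, then $\rho'\ne\rho$, since $x'>\alpha$. Apply Lemma 2(b) to the suffix starting at $\alpha$. As $b-\alpha<(E-1)\pi$, the interval $(b,z-1]$ is covered by at most $J$ runs with periods less than $\pi$. These runs and $\rho$ would cover the $2(J+1)\pi$ letters of $\rho'$ before $x'$, contrary to (1).

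So the switch started at $\alpha$ ticks at $z$. Any other tick in $W$ comes from the execution in progress when $W$ begins, or from the one started by the first tick of $\Delta$ in $W$. Such a tick occurs no later than $\alpha$. □

### 3.5. Completing the induction

**Proposition 1.** $\mathcal P(t)$ holds.

*Proof.* We derive $\mathcal P(D')$ from $\mathcal P(D)$.

Let $X$ be calm, with $n=|X|\le D'$. Split $[1,n]$ into at most $Q+1$ intervals $[y,y']$ on which the type of $[\,\cdot\,,n]$ is constant. For each, Lemma 8 with $W=[y,n]$ and $I=[y',n]$ gives a cascade and a position $z\in[y',n]$. A route that has reached $y-1$, but not yet $z$, gets to $z$ by starting this cascade midway and counting at most three ticks. Taking the intervals in order gives a route for $X$. Lemma 7 then gives all probes.

For a course, two consecutive windows among $[1,a_G],[1,a_{2G}],\dots,[1,a_T]$ have the same type. Lemma 8, applied to them, gives a beacon.

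At most $2J$ steps lead from $K$ to $t$. Each adds at most two levels to the cascades, raises small widths to a bounded power, and uses a small number of earlier programs. So widths remain small, and the number of exceptional primes remains $\tilde O(K^5)$. □

For large $t$ some prime $p\le K^6$ is not exceptional. Hence any prefix-free set of boundedly many calm words of length at most $t$ has a switch that is an ordinary DFA with at most $K^7$ states.

## 4. Triggers of Almost Minimal Size

If a word ends with $u^e$, a trigger must count the copies of $u$. Chaining $e$ routes would multiply $e$ by the size of a route, and would not determine even the order of $\nu$. We now remove this factor.

### 4.1. Counting repetitions

We run each level of a cascade only while an extra counter shows zero. The size of that level is then added to the size of the counter, while the counter lengthens the cycle of the whole machine.

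**Lemma 9.** Let $u$ be anchored, with $|u|\le t/E$. For every $e\ge1$, some DFA with $(1+o(1))e+O(K^7)$ states halts exactly at the end of $u^e$.

*Proof.* Take the cascade $A_1,\dots,A_r$ of Lemma 6 for one admissible $p$. Let $F$ be the product of its widths, and put $P=p|u|$. Every level ticks infinitely often, and a restart erases the state of a program. By induction on the level, the execution is therefore eventually periodic with period $P$. Extend this periodic execution in both directions.

Let $n_i$ be the number of ticks of level $i$ per period, so that $1\le n_i\le t^2$. Choose primes $q_i\in[FL^2,2FL^2]$ with $q_i\nmid n_{i-1}$.

Call every tick of level 0 *selected*. For $i\ge1$, number the selected ticks of level $i-1$ consecutively. Select a tick of level $i$ if its execution was started by a selected tick whose number is divisible by $q_i$.

We claim that the selected ticks of level $i$ have period $P_i=Pq_1\cdots q_i$, and that each class of ticks modulo $P$ contains exactly one selected class modulo $P_i$. Assume this for $i-1$. Translation by $P_{i-1}$ adds $n_{i-1}$ to the number of a selected tick. So exactly one of $q_i$ successive translates has a number divisible by $q_i$, and the claim follows. In particular, level $r$ has exactly one selected tick every $e_0=pq_1\cdots q_r$ copies of $u$.

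A DFA finds the selected ticks as follows. It stores the residue and, for each $i\ge1$, a counter of the selected ticks of level $i-1$ modulo $q_i$. When counter $i$ becomes zero, it starts a simulation of $A_1,\dots,A_i$. Here $A_i$ is in its initial state, and the lower states are copied from the simulation that has just reported the tick. By induction the simulation is exact. It stops at the next tick of level $i$ or $i-1$, and reports a selected tick if level $i$ ticks.

Counter $i$ cannot change before this simulation stops. The number of states is therefore at most
$$p\prod_{i=1}^r(q_i+F)\le(1+L^{-2})^r e_0=(1+o(1))e_0 .$$
Start this DFA $e$ copies before a selected tick of level $r$, and count $\lceil e/e_0\rceil$ such ticks. This uses at most $(1+o(1))(e+e_0)$ states, and $e_0=\tilde O(K^6)$. □

### 4.2. The construction

Let $\sigma(X)$ be the sum, over the periods active at the end of $X$, of the number of full periods in the corresponding run.

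A run that must be counted may begin inside a much longer run that we cannot afford to count. The automaton must then recover from false starts, so we prove a statement about several words at once.

**Lemma 10.** Let $X$ and boundedly many calm words, all of length at most $t$, form a prefix-free set. Some DFA with $(1+o(1))\sigma(X)+O(K^7)$ states halts at the end of each of these words and reports which one it read.

*Proof.* We use three reductions. Each replaces $X$ by a suffix $X'$, and the other words by calm words, keeping the set prefix-free.

(a) *Let $X=X_0X'$ with $X_0$ calm.* Apply the switch for $X_0$ and the words that do not begin with $X_0$. If it reports $X_0$, continue with the remainders of the words that do. The cost is $O(K^7)$.

(b) *Let $X=u^eX'$ with $u$ anchored and $e\ge E$.* Only boundedly many copies of $u$ contain a place where another word first differs from $X$. Cross these copies by (a), and the stretches between them by Lemma 9. The cost is $(1+o(1))e+O(K^7)$.

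(c) *Let $X$ be as in (b), and let $X'$ differ from $uuu\cdots$ within three copies.* No word of the set is a prefix of $uuu\cdots$, since another such word would be a prefix of $X$ or would not be calm. Consider the lengths of their longest common prefixes with $uuu\cdots$. Choose a prime $q$ with $3<q<E$ such that distinct lengths stay distinct modulo $q$. Remove $u^{e\bmod q}$ by (a).

Write each remaining word as $u^{qc}Y'$ with $c$ maximal. For $X$, the remainder is $X'$. Every $Y'$ differs from $u^q$ in some letter. If one remainder were a prefix of another, their first differences from $u^q$ would coincide. By the choice of $q$ the two values of $c$ would be equal, and the original set would not be prefix-free.

So the remainders and the calm word $u^q$ form a prefix-free set. Take a DFA for this set, and restart it whenever it reports $u^q$. The restart costs no states.

If $X$ is calm, (a) finishes the proof. Otherwise let $h$ be its last calm position, and apply Lemma 2(b) to $(h,|X|]$, obtaining $\rho$, $\pi$ and $b$. Let $u$ be the anchored period of $\rho$, and choose an anchor $\alpha$ with $2\pi\le b-\alpha<3\pi$. Remove $X(0,h]$ by (a). If $\alpha>h$, then $X(h,\alpha]$ is a suffix of $u$ followed by some $u^e$. Remove that suffix by (a), and remove $u^e$:

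- by (a), if $e<E$;
- by (b), if $e\ge E$ and $b=|X|$;
- by (c), otherwise.

All periods active in the remaining word $X'$ are at most $\pi/K$. So the recursion has bounded depth, and it adds at most one word to the set at each step. We always have $\sigma(X')\le\sigma(X)$. When (b) is used, $\pi$ is active at the end of $X$, so $\sigma(X')\le\sigma(X)-e$. Adding the costs proves the lemma. □

**Theorem 1.** For every $\varepsilon>0$ there is $t_0$ such that every word $X$ of length $t\ge t_0$, over any alphabet, satisfies
$$\beta(X)\le\nu(X)\le(1+\varepsilon)\beta(X)+t^{\varepsilon}.$$

*Proof.* The lower bound is Lemma 1(a). For the upper bound take $J>8/\varepsilon$, with $J\ge7$. By Lemma 10, it suffices to show that $\sigma(X)\le\beta(X)+2J$.

Let $\pi_1<\dots<\pi_r$ be the periods active at the end of $X$, with $e_i$ full periods in run $i$. By (1), run $i$ is shorter than $\pi_i+\pi_{i+1}<2\pi_{i+1}$. In particular $r\le J$.

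Start with the empty suffix. For $i=1,\dots,r$ in turn, lengthen it $e_i-2$ times by $\pi_i$ letters. During step $i$ the suffix stays inside run $i$, so each suffix is a prefix of the next. Hence $\beta(X)\ge\sum_i(e_i-2)\ge\sigma(X)-2J$. □

## 5. The Growth of the Margin

### 5.1. An example

Let the opponent in the Prisoner's Dilemma always cooperate. After the agent plays $\mathsf c^t$, the margin at depth 1 is $t+1$. At depth 2 it is only 2, because Grim is a rival.

Now let the agent play $w=(\mathsf c^m\mathsf d)^m\mathsf c^m$. The word $w\mathsf c$ ends with $m+1$ copies of $\mathsf c$, and $w\mathsf d$ ends with $m+1$ copies of $\mathsf c^m\mathsf d$. The margin at depth 2 exceeds $m$, which is about $\sqrt{|w|}$. Each branch of the lookahead tree is protected by a repetition at its own scale. The next theorem shows that this design is asymptotically optimal.

### 5.2. The largest margin

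**Theorem 2.** Fix $k\ge2$, $d\ge1$ and a regular opponent $M$, and put $N=k^{d-1}$. Then
$$\Big(\frac1{|M|}-o(1)\Big)t^{1/N}\;\le\;\max_{|w|=t}\mu_d(M,w)\;\le\;\big(|M|+o(1)\big)t^{1/N}.$$
In particular, the maximum is $(1+o(1))t^{1/N}$ when $|M|=1$.

*Proof.* By Lemma 1(b), it suffices to show that $\max_{|w|=t}\nu_d(w)=(1+o(1))t^{1/N}$. Let $v_1,\dots,v_N$ be the words of length $d-1$, with $v_1$ a power of a letter $a$.

For the lower bound, put $m=\lfloor t^{1/N}\rfloor-d$ and
$$w_1=a^m,\qquad w_i=(w_{i-1}v_i)^m\,w_{i-1}.$$
Then $|w_N|\le(m+d)^N\le t$. Pad $w_N$ on the left to a word $w$ of length $t$. Each $w_i$ is a suffix of $w$, so $wv$ ends with an $m$-th power whenever $v$ is a prefix of some $v_i$. Lemma 1(a) gives $\nu_d(w)>m$.

For the upper bound, fix $w$, take $J>8N$, and use Sections 2–4 with $t+d$ in place of $t$. Suppose that $\pi$ is active at the end of $wv_i$, with $e$ full periods. Then $w$ ends in a run of period $\pi$ and length at least $(e-d)\pi$. This run determines $v_i$, so different branches have different active periods.

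List the active periods of all branches in increasing order. By (1), the successor of $\pi$ exceeds $(e-d-1)\pi$. For the largest period, $(e-d)\pi\le t$. Hence
$$\prod(e-d-1)\le t,$$
where the product is over all these periods. For some branch, the product over its own periods is therefore at most $t^{1/N}$. It has at most $J$ factors, each at least 2, so their sum is also at most $t^{1/N}$. For this branch $\sigma(wv_i)\le t^{1/N}+J(d+1)$, and Lemma 10 gives $\nu(wv_i)\le(1+o(1))t^{1/N}$. □

### 5.3. The margin along one game

Theorem 2 concerns a stage for which the agent has prepared. No play keeps the margin that large at all stages.

**Proposition 2.** Let $d\ge2$. Along every infinite sequence of actions, the margin is $O(\log t)$ for infinitely many $t$. If some finite word never occurs in the sequence, the margin is bounded along an infinite set of stages.

*Proof.* Suppose that every word occurs. For each $n$, some word of length $n$ is first completed at a time $t\ge k^n$. The pattern-matching automaton for this word has $n+1$ states, and it is a trigger for the first $t$ moves.

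Otherwise, take a shortest word $xa$, with $a$ a letter, that occurs only finitely often, say $c$ times. Then $x$ occurs infinitely often. The automaton that waits for occurrence $c+1$ of $xa$ is a trigger for $wa$ whenever the play $w$ is long enough and ends with $x$. In both cases apply Lemma 1(b). □

## 6. Conclusions

The rivals generated by lookahead can be forced to grow polynomially, with an exponent equal to the reciprocal of the number of branches in the lookahead tree. Against a fixed opponent, excluding all rivals with $n$ states at one chosen stage takes $\Theta(n^{k^{d-1}})$ moves. In contrast, excluding all inequivalent machines requires tests of length exponential in the number of extra states (Vasilevskii, 1973).

The lower bound $\beta$ is the familiar count of pairwise incompatible histories, as used by Neyman (1998) for the complexity of a play. Theorem 1 says that for triggers this count is asymptotically exact once it is polynomially large.

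The nearest body of work concerns separating two words by a DFA, a problem posed by Goralčík and Koubek (1986). Robson (1989) and Chase (2020) obtained the exponents $2/5$ and $1/3$, and a recent preprint obtains $1/4$ (arXiv:2612.13417). Those results concern the state at the end of the input and do not supply triggers. Probes also separate words, so Proposition 1 improves on these exponents. Here it is only a tool, since the order and the constant in Theorem 2 require Section 4.

Several ingredients have earlier sources. Comparing lengths modulo a small prime goes back to Goralčík and Koubek, and testing a pattern at one residue to Robson. The marks in Lemma 6 are a deterministic sample in the sense of Vishkin (1991). Lemma 3 combines the peeling used in recursive teaching (Zilles *et al.*, 2011) with a halving argument in the manner of Littlestone (1988). Lemma 2(a) is related to the stronger results on local and global periodicity of Mignosi *et al.* (1998).

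The results are asymptotic, and the proof gives a very large $t_0$. The upper bounds on the set of support assume a learner that finds smallest models, and a heuristic learner may return larger rivals. The true size of the additive term in Theorem 1, and the leading constant in Theorem 2 for opponents with several states, remain open.
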